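# Exponential or Subexponential: A Dichotomy for Predicting Acyclic Conjunctive Queries with Statistical Queries over a Fixed Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata has shown that, under cryptographic assumptions, acyclic conjunctive queries over a certain fixed database are not polynomial-time predictable. We ask how far such hardness can be strengthened. For queries of arity $n$, time $2^{O(n)}$ always suffices. We introduce a decidable property of databases, *counting*, and prove an unconditional dichotomy. If the database counts, then every statistical query algorithm needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. Otherwise, for some $\delta>0$, acyclic queries are predictable under every distribution in time $2^{O(n^{1-\delta})}$, from examples or from statistical queries.

Over Hirata's own database, $\beta$-acyclic queries are exponentially hard for statistical queries, whereas Berge-acyclic queries are predictable in subexponential time. No single $\delta$ works for all non-counting databases. For every $\eta>0$ we construct one, with binary predicates, whose statistical query cost is $2^{\Omega(n^{1-\eta})}$. If learning with errors is nearly exponentially hard, then this database has no predictor of any kind running in time $2^{O(n^{1-\eta})}$.

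*Key words:* acyclic conjunctive query, prediction, statistical query, approximate degree, adversary bound

## 1 Introduction

The learnability of conjunctive queries over a fixed database has been studied in inductive logic programming and in constraint satisfaction. The learner knows the database, and an example is a tuple labeled by whether it is an answer to an unknown query. For unrestricted conjunctive queries, Chen and Valeriote [11] have classified, under cryptographic assumptions, the databases that admit polynomial-time prediction. Related classifications for propositional formulas over a fixed basis are given by ten Cate [9].

*Acyclic* conjunctive queries can be evaluated efficiently. Nevertheless, Hirata [13] has shown that, under cryptographic assumptions, they are not polynomial-time predictable over the database $B_0$ consisting of the truth tables of *and*, *or* and *not*. For binary predicates he has proved that prediction is as hard as for DNF formulas. He has also asked how the degree of acyclicity affects learnability. Later, ten Cate *et al.* [10] have shown that, unless RP = NP, acyclic queries are not efficiently properly learnable when the database is part of the example.

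These results separate polynomial from superpolynomial time. On the other hand, a query of arity $n$ has only $2^{O(n)}$ possible examples, so a table predicts it in time $2^{O(n)}$. In this paper we ask for which databases the hardness reaches this ceiling, and we answer the question for the *statistical query* (SQ) model [14]. Informally, a database *counts* if changing the head constants of one acyclic query can switch it between acting as an identity and acting as a nontrivial permutation.

For a counting database, we show that the SQ cost of prediction is $2^{\Omega(n)}$ (Theorem 11). The restriction to SQ algorithms is necessary, since linear equations modulo 2 count and are learnable by Gaussian elimination.

For every other database, we give an SQ algorithm, and hence an ordinary one, that runs in time $2^{O(n^{1-\delta})}$ (Theorem 12). Here $\delta>0$ depends only on the database. This is the main result. It shows that, over these databases, no hardness theorem can be improved to an exponential bound.

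We then give two applications. Over $B_0$, the $\beta$-acyclic queries have exponential SQ cost, while the Berge-acyclic ones are predictable in subexponential time (Theorem 21). Thus the degree of acyclicity matters over Hirata's own database. Also, $\delta$ cannot be bounded away from 0, even for binary predicates. This holds unconditionally for SQ algorithms, and for all algorithms if learning with errors is nearly exponentially hard (Theorem 22).

Our algorithm rests on approximating each query by a real polynomial of degree $O(n^{1-\delta})$, obtained from a quantum query bound. Sublinear bounds of this kind are known for de Morgan formulas of linear size [2,22] and for constant-depth circuits of linear size [8]. In particular, the read-once formulas used in Hirata's proof are learnable in time $2^{\tilde O(\sqrt n)}$ (see [8]).

The closest earlier result is due to Aaronson, Grier and Schaeffer [1]. They show that a regular language has quantum query complexity either $\Theta(n)$ or $\tilde O(\sqrt n)$; see also Lee and Santha [18]. That result concerns products along a path. An acyclic query is an arbitrary tree whose edges carry non-Boolean states, and Theorem 22 shows that no fixed exponent below 1 is possible for trees. We obtain a small saving on a bounded number of pieces and compound it without any constant-factor loss.

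## 2 Preliminaries

We follow the terminology of [13]. A *conjunctive query* of *arity* $n$ is a nonrecursive definite clause
$$C=\mathit{ans}(x_1,\dots,x_n)\leftarrow A_1,\dots,A_l$$
without constant or function symbols. Head variables may repeat and need not occur in the body.

A *database* $B$ is a nonempty finite set of ground atoms of positive arity, called *facts*. It is a *$j$-database* if all arities are at most $j$. We write $U$ for its set of constants. The query $C$ *covers* $a\in U^n$ if some substitution sends each $x_i$ to $a_i$ and each body atom into $B$. This is the setting of simple instances in [13].

**Definition 1** (*cf.* [4,12]) A query is *acyclic* if its body atoms are the nodes of a tree, called a *join tree*, in which the atoms containing any given variable form a subtree. It is *$\beta$-acyclic* if every subset of its body is acyclic. It is *Berge-acyclic* if the incidence graph of its body atoms and variables is a forest. We write $\mathsf{ACQ}[B]$ for the acyclic queries interpreted over $B$.

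Suppose first that $B$ is a 2-database. Join two distinct variables when they share an atom. A query is acyclic iff this graph is a forest. After adding edges that carry no atoms, we regard the query as a tree of variables whose vertices and edges carry atoms. Each head position is attached to its variable and is called a *port*.

**Definition 2** A *link* $L$ is such a tree with two vertices $s,t$, possibly equal, called its *terminals*. Its *value* $L(a)\subseteq U^2$ on an assignment $a$ to the ports is the set of pairs $(s\theta,t\theta)$, where $\theta$ ranges over the substitutions that agree with $a$ and send all atoms into $B$.

The *product* of two disjoint links identifies the second terminal of the first with the first terminal of the second. Its value is the relational product of their values. Hence the values of all links form a finite monoid $M$.

By following the path from $s$ to $t$, we can write every link as a product of *elementary* links of four kinds:

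- a vertex with its atoms;
- an edge with its atoms;
- a vertex with one port;
- a *branch*, that is, an edge leaving the path at a vertex $v$ together with the subtree behind it, with both terminals equal to $v$.

Moving the second terminal of a link onto the first changes its value $R$ to $\mathrm{dom}(R)=\{(c,c)\mid (c,c')\in R\text{ for some }c'\}$.

**Definition 3** Two relations are *twins* if they are values of the same link. A 2-database *counts* if there are twins $E\neq G$ and $p\ge2$ such that
$$E^2=E,\qquad EG=GE=G,\qquad G^p=E.$$

The word "twins" is borrowed from universal algebra. We put $G^0=E$. All powers of $G$ are nonempty and have the same domain and range as $E$. The link has distinct terminals, because subsets of the identity relation are idempotent.

**Example 4** Let $B=\{\mathit{not}(0,1),\mathit{not}(1,0)\}$. Equality and disequality on $\{0,1\}$ form the only nontrivial group in $M$. They are not twins, since the parity of the path between the terminals decides which of them can occur. Hence $B$ does not count.

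If $B$ is not a 2-database, we define a 2-database $B^*$ whose constants are the constants and the facts of $B$. It has the following predicates, where $r,r'$ are predicates of $B$ and $I$ is a set of pairs of argument positions.

- $\pi_{r,i}(\alpha,c)$ holds if $\alpha$ is an $r$-fact with $i$-th argument $c$.
- $\mathit{eq}_{r,r',I}(\alpha,\alpha')$ holds if $\alpha$ is an $r$-fact, $\alpha'$ is an $r'$-fact, and $\alpha_i=\alpha'_{i'}$ for all $(i,i')\in I$.

In this case we say that $B$ *counts* if $B^*$ does.

**Proposition 5** *It is decidable whether a database counts.*

**PROOF.** Start with the finitely many pairs of twins given by elementary links of the first three kinds. Close this set under componentwise product and $\mathrm{dom}$. Both operations preserve twins. By induction on the number of edges, every pair of twins is obtained. □

**Lemma 6** *For each query in $\mathsf{ACQ}[B]$, some query in $\mathsf{ACQ}[B^*]$ of the same arity covers the same tuples of $U^n$.*

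**PROOF.** Take a join tree and introduce a variable $y_A$ for each body atom $A$. An $\mathit{eq}$-atom on $(y_A,y_A)$ records the predicate and the repeated variables of $A$. An $\mathit{eq}$-atom on each tree edge records the shared variables. Attach each head variable that occurs in the body, by one $\pi$-atom, to one atom containing it. The resulting graph is a forest, and the subtree property makes the two queries equivalent. □

## 3 Models of Learnability

We measure resources by the arity $n$. Our upper bounds do not depend on the length of the body, and our lower bounds use bodies with $O(n)$ atoms.

**Definition 7** A class of queries over $B$ is *predictable in time* $T(n)$ if there is an algorithm with the following property. It receives $n$, $\varepsilon$, and examples drawn from any distribution on $U^n$ and labeled by any $n$-ary query of the class. With probability at least $2/3$, it outputs a hypothesis of error at most $\varepsilon$. Both the algorithm and the hypothesis run in time $T(n)\,\mathrm{poly}(1/\varepsilon)$.

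An *SQ algorithm* [14] receives no examples. It submits functions $\varphi:U^n\times\{0,1\}\to[0,1]$ and receives their expectations on a labeled example, up to an additive *tolerance* $\tau$. It has *cost* $T(n)$ if it achieves the same accuracy with the number of submissions and $1/\tau$ both at most $T(n)\,\mathrm{poly}(1/\varepsilon)$.

Statistical queries can be answered by sampling, with polynomial overhead. The following strong form of Regev's learning with errors assumption [21] is used only in Theorem 22(2).

**Assumption 8** There are efficiently computable, polynomially bounded primes $q=q(\kappa)$ and numbers $r=r(\kappa)\ge2(\kappa+1)\log_2q$, and distributions $\chi_\kappa$ on integers of absolute value less than $q/(8r)$, with the following property. Let $A\in\mathbb Z_q^{r\times\kappa}$ and $s\in\mathbb Z_q^\kappa$ be uniform, and let $e\sim\chi_\kappa^r$. For every $\eta>0$, no randomized algorithm running in time $2^{O(\kappa^{1-\eta})}$ distinguishes $(A,As+e)$ from uniform with advantage $1/10$ for all large $\kappa$.

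The next theorem is all that we need from quantum computation.

**Theorem 9 (Reichardt [22], Beals *et al.* [3])** *Let $f:\{0,1\}^N\to\{0,1\}$ and $c\ge1$. Suppose that positive semidefinite matrices $X_1,\dots,X_N$, indexed by $\{0,1\}^N$, satisfy*
$$\sum_{i:x_i\ne y_i}X_i(x,y)=1\ \text{ if } f(x)\ne f(y),\qquad \sum_iX_i(x,x)\le c\ \text{ for all }x.$$
*Then $f$ has bounded-error quantum query complexity $O(c)$. Consequently, some real polynomial of degree $O(c)$ is within $1/3$ of $f$ on $\{0,1\}^N$.*

## 4 Prediction-Hardness with Counting Databases

We use the orthogonality argument of Kearns [14] and Blum *et al.* [7] in the following form.

**Lemma 10** *Fix $p\ge2$ and a nonconstant $h:\mathbb Z_p\to\{0,1\}$. Suppose that there are a map $\iota:\mathbb Z_p^m\to U^n$ and queries $C_S$, for $\emptyset\ne S\subseteq\{1,\dots,m\}$, such that $C_S$ covers $\iota(z)$ iff $h(\sum_{i\in S}z_i)=1$. Then every SQ algorithm for these queries has cost $\Omega(2^{m/3})$.*

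**PROOF.** Let $z$ be uniform, let $c_S(z)=h(\sum_{i\in S}z_i)$, and let $\mu\in[1/p,1-1/p]$ be the mean of $h$. The sums for two distinct sets are independent and uniform. Hence the functions $c_S-\mu$ are pairwise orthogonal.

Define the *reference value* of $\varphi$ as its expectation when the label is an independent coin of mean $\mu$. For the target $C_S$, the true expectation differs from the reference value by
$$\mathbf E\big[(\varphi(\iota(z),1)-\varphi(\iota(z),0))\,(c_S(z)-\mu)\big].$$
By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$. The error of a hypothesis is also such an expectation, and its reference value is at least $1/p$.

Take $\varepsilon=1/(2p)$. We may assume $\tau<\varepsilon$. Let the oracle return the reference value whenever this is a legal answer. Suppose that the algorithm makes $k$ submissions. For each choice of its random bits, it then has error greater than $\varepsilon$ on all but $(k+1)\tau^{-2}$ targets. Averaging gives $(k+1)\tau^{-2}\ge\frac23(2^m-1)$. □

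**Theorem 11** *If $B$ counts, then every SQ algorithm for $\mathsf{ACQ}[B]$ has cost $2^{\Omega(n)}$.*

**PROOF.** First let $B$ be a 2-database, and let $L(a)=E$ and $L(a')=G$ be as in Definition 3. Choose a pair $(c,c')$ belonging to exactly one of $E$ and $G$. Put $h(k)=1$ iff $(c,c')\in G^k$.

The head consists of $m$ blocks and two further positions. Each block has room for the ports of $p-1$ copies of $L$. The tuple $\iota(z)$ fills block $i$ with $z_i$ copies of $a'$ and $p-1-z_i$ copies of $a$, and it ends with $c,c'$.

The query $C_S$ is the product of the copies of $L$ belonging to the blocks in $S$, with its terminals in the last two head positions. The other blocks hold fresh variables. On $\iota(z)$, the product has value $G^{\sum_{i\in S}z_i}$. Since the arity is $O(m)$ and can be padded, Lemma 10 applies with $m=\Omega(n)$.

For a general $B$, we carry out this construction in $B^*$ and translate it back. Each body variable of $C_S$ has a *sort*: its atoms force it to range either over $U$ or over the facts of one predicate. The terminals are distinct, and $c$ and $c'$ lie in the domain and the range, respectively, of every $G^k$. Hence $\iota(z)$ respects the sorts, and it gives equal values to positions holding the same variable.

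Encode a fact by its arguments and a constant by itself, padded to a common length. Replace each variable of sort $r$ by a list of new variables $\bar y$ and the atom $r(\bar y)$. Carry out the identifications expressed by the $\pi$- and $\mathit{eq}$-atoms, and delete those atoms. Expand the head accordingly, using fresh variables for the padding and for variables absent from the body. This preserves the label of every $\iota(z)$.

Identifications occur only within vertices and along edges of the tree, so each new variable occupies a subtree. Contract each vertex of sort $U$ along a $\pi$-edge, and contract vertices without a sort arbitrarily. This gives a join tree, so the new query is acyclic. □

## 5 Subexponential Predictability with Non-counting Databases

In this section we prove that counting is the only cause of exponential hardness.

**Theorem 12** *If $B$ does not count, then there is $\delta>0$ such that $\mathsf{ACQ}[B]$ is predictable in time $2^{O(n^{1-\delta})}$. The same bound holds for the time and the cost of an SQ algorithm.*

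By Lemma 6, we may assume throughout this section that $B$ is a non-counting 2-database. Put
$$D=2^{|M|+1}-1,\qquad \lambda=1/(2D\cdot4^D).$$
The first lemma is the only place where non-counting is used. Its induction on ideals follows the tradition of Schützenberger [23].

**Lemma 13** *Let $V_1,\dots,V_D$ be the value sets of $D$ links, and let $\emptyset\ne\Omega\subseteq V_1\times\dots\times V_D$. There are $w\in\Omega$ and a position $j$ such that all words of $\Omega$ that agree with $w$ outside $j$ have the same product in $M$.*

**PROOF.** Call a nonempty subset of a product of value sets *restless* if each of its words can be changed at any single prescribed position to another of its words with a different product. Suppose that we fix the letters outside an interval to those of some member of a restless set. The remaining subwords on the interval again form a restless set.

Put $\rho(R)=|MRM|\ge1$. We claim that every restless set of length $2^k-1$ contains a word whose product $P$ satisfies $\rho(P)\le|M|+1-k$. For $k=|M|+1$ this is impossible, which proves the lemma.

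The claim is trivial for $k=1$. Assume it for $k$, and put $\rho_0=|M|+1-k$. Consider a restless set of length $2(2^k-1)+1$. Apply the claim first to the left half and then to the right half. We obtain a word whose halves have products $R$ and $S$ with $\rho(R),\rho(S)\le\rho_0$. Its middle letter $X$ can be changed to some $X'$ so that
$$P=RXS\ \neq\ P'=RX'S.$$
If $\rho(P)<\rho_0$ or $\rho(P')<\rho_0$, we are done. Otherwise $P,P',R,S$ generate the same two-sided ideal. We show that $B$ then counts, which is a contradiction.

In a finite monoid, $R\in M(RW)M$ implies $R\in RWM$. Indeed, if $R=ARWA'$ and $A^e$ is idempotent, then $R=A^eR(WA')^e$, so $A^eR=R$ and $R=R(WA')^e$. This fact and its mirror image give $R\in PM$, $S\in MP$ and $S\in MP'$. Therefore
$$P=PYP\ \text{ for some }Y\in M,\qquad P'\in PM\cap MP,\qquad P\in MP'.$$

Put $E=PY$ and $G=P'Y$. They are twins, since $P,P'$ are twins and $Y$ is a value of a link. The displayed relations give $E^2=E$ and $EG=GE=G$. They also give $EP=P$ and $GP=P'$, so $E\ne G$. Finally, $E=ZG$ for some $Z\in M$. Choose $e,p\ge1$ with $G^e=G^{e+p}$. Multiplying on the left by $Z^e$ gives $E=G^p$. □

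Next we find a long product of large pieces in every tree.

**Lemma 14** *Let $L$ be a link with $n\ge2/\lambda$ ports. Its ports can be partitioned among links $K_1,K_2,L_1,\dots,L_D$ such that each $L_j$ has at least $\lambda n$ ports, and the value of $L$ is determined by the values of $K_1$, $K_2$ and the product $L_1\cdots L_D$.*

**PROOF.** Write $L$ as a product of elementary links. Suppose that each factor has at most $n/(2D)$ ports. Then greedily form $D-1$ consecutive groups with between $n/(2D)$ and $n/D$ ports each. The remainder is $L_D$, and $K_1,K_2$ are trivial.

Otherwise $L=K_1QK_2$, where $Q$ is a branch with $m>n/(2D)\ge2\cdot4^D$ ports. Walk from the root of $Q$ to a leaf, always entering a child subtree with the most ports. Let $Q'$ be $Q$ with its second terminal moved to this leaf. Then $Q(a)=\mathrm{dom}(Q'(a))$.

Each elementary factor of $Q'$ either has at most one port or has no more ports than all later factors together. Hence the number of remaining ports, while it is at least 2, drops by at most half at each factor.

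For $1\le j<D$, cut the product at the first place where at most $m/4^j$ ports remain. More than $m/(2\cdot4^j)$ ports remain there. Each of the $D$ resulting pieces therefore has at least $m/4^D\ge\lambda n$ ports. □

To compound a small saving, we need a cost measure that composes without loss. Let $J$ be the all-ones matrix, and let $\circ$ denote the entrywise product. Put $\Delta_i(x,y)=1$ if $x_i\ne y_i$, and $\Delta_i(x,y)=0$ otherwise.

**Definition 15** A *scheme* for a function $f$ on $\{0,1\}^N$ consists of positive semidefinite matrices $X_1,\dots,X_N$ such that
$$\Gamma=J-\sum_iX_i\circ\Delta_i$$
is positive semidefinite and $\Gamma(x,y)=0$ whenever $f(x)\ne f(y)$. Its *cost at* $x$ is $\sum_iX_i(x,x)$.

Schemes are solutions of the adversary program for state conversion [17]. Rules (1)–(3) below correspond to the exact composition properties of Belovs and Yolcu [5]. Rule (4) is a form of the known idea that a good guess makes a quantum query cheaper [19]. We verify all four directly.

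**Lemma 16**

1. *A constant has a scheme of cost 0, and an input bit has a scheme of cost 1.*
2. *A scheme for $f$ is a scheme for every function of $f$. A convex combination of schemes for $f$ is a scheme for $f$, with the same combination of costs.*
3. *Suppose that $f$ has a scheme of cost $c(x)$ and that, for each value $v$ of $f$, a function $g_v$ has a scheme of cost $c_v(x)$. Then $x\mapsto(f(x),g_{f(x)}(x))$ has a scheme of cost $c(x)+c_{f(x)}(x)$.*
4. *(Betting on $v$.) If $f$ has a scheme of cost $c(x)$, then it has one of cost $c(x)/2$ where $f(x)=v$ and of cost $3c(x)$ elsewhere.*

**PROOF.** For (1), take all matrices zero, except that $X_i=J$ for the bit $x_i$. Statement (2) is immediate. Below we use that entrywise products of positive semidefinite matrices are positive semidefinite.

For (3), write $\Gamma=\sum_v\Gamma_v$, where $\Gamma_v$ is the block of $\Gamma$ on $f^{-1}(v)$. Let $X_i^v$ and $\Gamma^v$ belong to the scheme for $g_v$, and put
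$$X_i'=X_i+\sum_v\Gamma_v\circ X_i^v.$$
Then $\Gamma'=\sum_v\Gamma_v\circ\Gamma^v$ has the required properties. The cost is as stated because $\Gamma(x,x)=1$.

For (4), put $\sigma(x)=1/\sqrt2$ and $t_i(x)=0$ if $f(x)=v$. Otherwise put $\sigma(x)=\sqrt2$ and $t_i(x)=(-1)^{x_i}$. Let
$$X_i'=X_i\circ(\sigma\sigma^{\mathsf T}+t_it_i^{\mathsf T}).$$
On the diagonal, the multiplier is $1/2$ or $3$, as required. When $x_i\ne y_i$, it is $1/2$ if $f(x)=f(y)=v$, and it is $1$ in all other cases. Thus $\Gamma'$ equals $(J+\Gamma)/2$ on the block of $v$ and equals $\Gamma$ elsewhere. It is positive semidefinite and has the required zeros. □

**Lemma 17** *There is $\gamma\in(0,1)$, depending only on $B$, with the following property. Let $f_j$, for $1\le j\le D$, take its values in the value set $V_j$ of a link. Suppose that $f_j$ has a scheme of cost at most $c_j$, where $\lambda c\le c_j\le c$. Then the product $f_1\cdots f_D$ has a scheme of cost at most $\sum_jc_j-\gamma c$.*

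**PROOF.** Apply Lemma 13 to $V_1\times\dots\times V_D$, delete the word found, and repeat. This lists all words as $w^1,\dots,w^\ell$, with $\ell\le|M|^D$, and gives positions $j_1,\dots,j_\ell$. Every word after $w^k$ that agrees with $w^k$ outside $j_k$ has the same product as $w^k$.

For each $k$, build a scheme $\mathcal S_k$ by Lemma 16. First evaluate all $f_j$ with $j\ne j_k$. Given their values, the product is a function of $f_{j_k}$, so the scheme for $f_{j_k}$ is a scheme for it. Use this scheme. If the values already found agree with $w^k$, bet on the product of $w^k$.

Consider an input whose word of values is $w^i$, and put $\Sigma=\sum_jc_j$. The cost of $\mathcal S_k$ is at most

- $\Sigma$ if $k<i$, since a bet, if placed, is won;
- $\Sigma-\lambda c/2$ if $k=i$, since the bet is placed and won;
- $\Sigma+2c$ if $k>i$.

Mix the schemes with weights $p_k$ proportional to $\theta^k$, where $\theta=\lambda/16$. Then $\sum_{k>i}p_k\le2\theta p_i$ and $p_i\ge\theta^\ell$. The cost of the mixture is at most
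$$\Sigma-p_i(\lambda c/2-4\theta c)=\Sigma-p_i\lambda c/4.$$
Hence we may take $\gamma=\lambda\theta^{|M|^D}/4$. □

Encode each port by $b$ bits, through a fixed surjection $\{0,1\}^b\to U$.

**Lemma 18** *There are $K$ and $\delta>0$ such that the value of every link with $n$ ports has a scheme of cost at most $Kn^{1-\delta}$.*

**PROOF.** Put $K=2b/\lambda$, and choose $\delta\in(0,1)$ with $(D+2)^\delta\le1+\gamma$. We use induction on $n$. For $n<2/\lambda$, read all $bn$ bits.

Otherwise apply Lemma 14. The $D+2$ pieces have $n_1,\dots,n_{D+2}<n$ ports. By induction, they have schemes of costs at most $Kn_i^{1-\delta}$, which we extend to all inputs by ignoring the other bits.

Put $c=Kn^{1-\delta}$. The bounds for $L_1,\dots,L_D$ lie between $\lambda c$ and $c$. Evaluate $K_1$ and $K_2$, and then apply Lemma 17. By concavity, the total cost is at most
$$K\sum_in_i^{1-\delta}-\gamma c\ \le\ \big((D+2)^\delta-\gamma\big)c\ \le\ c.\qquad\square$$

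**PROOF of Theorem 12.** Regard the target as a link with arbitrary terminals. It covers a tuple iff its value is nonempty. Let $y(x)\in\{-1,1\}$ be the label of $x\in\{0,1\}^{bn}$. By Lemma 18 and Theorem 9, there is a polynomial $P$ of degree $d=O(n^{1-\delta})$ with $1/3\le y(x)P(x)\le5/3$ for all $x$.

Let $\Phi(x)\in\{-1,1\}^F$ list the parities of at most $d$ bits, so that $F\le(bn+1)^d$. Then $P=\langle u,\Phi\rangle$, where $\|u\|\le5/3$ by Parseval's identity. It remains to run the perceptron algorithm with statistical queries, in the manner of [6].

Start with $w=0$. In each round, let $Z$ be the event $y\langle w,\Phi\rangle\le0$, and estimate its probability within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the sign of $\langle w,\Phi\rangle$. Otherwise $v=\mathbf E[y\,\Phi\,\mathbf 1_Z]$ satisfies
$$\langle u,v\rangle\ge\varepsilon/6,\qquad\langle w,v\rangle\le0,\qquad\|v\|\le\sqrt F.$$
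Use $F$ queries to estimate $v$ within Euclidean distance $\varepsilon^2/(10^4F)$, and add the estimate to $w$.

During the first $2500F/\varepsilon^2$ rounds, each update increases $\langle u,w\rangle$ by at least $\varepsilon/12$ and increases $\|w\|^2$ by at most $5F$. After $t$ such updates, $t\varepsilon/12\le\frac53\sqrt{5Ft}$, so $t\le2000F/\varepsilon^2$. The time and the inverse tolerance are therefore polynomial in $F/\varepsilon$. Since $F=2^{O(n^{1-\delta/2})}$, the theorem holds with $\delta/2$. □

**Corollary 19** *For every database $B$, exactly one of the following holds, and it is decidable which.*

1. *Every SQ algorithm for $\mathsf{ACQ}[B]$ has cost $2^{\Omega(n)}$.*
2. *For some $\delta>0$, an SQ algorithm predicts $\mathsf{ACQ}[B]$ with time and cost $2^{O(n^{1-\delta})}$.*

## 6 The Degree of Acyclicity and the Size of the Exponent

For a database $B$, let $B^\circ$ be the 2-database defined like $B^*$ but with only the predicates $\pi_{r,i}$. Replace each atom $r(x_1,\dots,x_k)$ by $\pi_{r,1}(y,x_1),\dots,\pi_{r,k}(y,x_k)$, with $y$ fresh. This turns a Berge-acyclic query over $B$ into an equivalent acyclic query over $B^\circ$.

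Suppose that $U=\{0,1\}$. Choose an equivalence relation on the positions of $r$ and sets $Y_1,\dots,Y_k\subseteq\{0,1\}$. Take the $r$-facts in $Y_1\times\dots\times Y_k$ that are constant on every class, and project them to positions $(i,i')$. We call the result a *section* of $r$ at $(i,i')$.

**Lemma 20** *Let $B$ have the constants 0 and 1. Suppose that no predicate has both equality and disequality as sections at the same pair of positions. Then $B^\circ$ does not count.*

**PROOF.** Suppose that a link $L$ has values $E,G$ as in Definition 3. If an edge between its terminals carried no atom, then each of $E,G$ would be the Cartesian product of its domain and range, and they would be equal. Thus the path between the terminals alternates between Boolean variables and fact variables. The terminals have the same sort, since $E^2\ne\emptyset$.

We may assume that they are Boolean. If they are not, cut $L=L'L''$ at a Boolean variable, and write $E=RS$ accordingly. Then $SER$ and $SGR$ are values of $L''LL'$ and satisfy the equations of Definition 3. They are distinct, since multiplication by $R$ on the left and by $S$ on the right recovers $E$ and $G$.

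A relation $W$ on two elements that is not a bijection satisfies $W^3=W^2$. If $G$ were such a relation, we would have $G=G^{p+1}=G^p=E$. Hence $G$ is disequality and $E$ is equality.

Now factor the link at the Boolean variables of the path. Each factor is either a subset of the identity or a step through one fact variable. The values of such a step are sections of one predicate at one pair of positions. A product of relations on $\{0,1\}$ is a bijection only if every factor is. Since $E\ne G$, some step takes both equality and disequality as values, a contradiction. □

Recall that $B_0$ consists of the facts $\mathit{and}(x,y,x\wedge y)$, $\mathit{or}(x,y,x\vee y)$ and $\mathit{not}(x,\neg x)$ for $x,y\in\{0,1\}$.

**Theorem 21**

1. *Every SQ algorithm for the $\beta$-acyclic queries over $B_0$ has cost $2^{\Omega(n)}$.*
2. *For some $\delta>0$, an SQ algorithm predicts the Berge-acyclic queries over $B_0$ with time and cost $2^{O(n^{1-\delta})}$.*

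**PROOF.** (1) Consider the atoms
$$\mathit{or}(x,c,u),\quad\mathit{or}(x,y,u),\quad\mathit{and}(x,y,v),\quad\mathit{and}(x,d,v).$$
They say that $y=c$ if $x=0$ and that $y=d$ if $x=1$. For $(c,d)=(z,1-z)$, this means $y=x\oplus z$. Every atom contains $x$, and deleting $x$ leaves the path $c,u,y,v,d$. Hence every subset of these atoms is acyclic.

Let $C_S$ chain one copy for each $i\in S$, identifying the $y$ of each copy with the $x$ of the next. Gluing along a single variable preserves $\beta$-acyclicity. The head lists the first $x$, the last $y$, and all pairs $c_i,d_i$ for $1\le i\le m$. Then $C_S$ covers $(0,1,z_1,1-z_1,\dots,z_m,1-z_m)$ iff $\sum_{i\in S}z_i$ is odd. Apply Lemma 10.

(2) Disequality is not a section of *and*. Between an input and the output, it would require input 0 with output 1. Between the two inputs, it would require the facts $(0,1,0)$ and $(1,0,0)$, and then $(0,0,0)$ is also selected. The case of *or* is dual. Equality is not a section of *not* at distinct positions. By Lemma 20, $B_0^\circ$ does not count, and Theorem 12 applies. □

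Finally, we show that the dependence of $\delta$ on the database is unavoidable. The second part follows the method of Kearns and Valiant [15], which Klivans and Sherstov [16] have applied to Regev's cryptosystem.

**Theorem 22** *For every $\eta\in(0,1)$, there is a non-counting 2-database $B$ with the following properties.*

1. *Every SQ algorithm for $\mathsf{ACQ}[B]$ has cost $2^{\Omega(n^{1-\eta})}$.*
2. *Under Assumption 8, $\mathsf{ACQ}[B]$ is not predictable in time $2^{O(n^{1-\eta})}$ by any algorithm.*

**PROOF.** Let $k=2^b-1$, where $b$ is large in terms of $\eta$. For each monotone Boolean function $g$ of at most $2k$ variables, let $H$ contain the facts $r_g(\bar x,y)$ with $y\le g(\bar x)$. Put $B=H^\circ$.

Suppose that disequality is a section of $r_g$ at $(i,i')$. The two positions lie in different classes, so one of them, say $i$, is not in the class of the output. The pair $(1,0)$ shows that the value 1 is allowed throughout the class of $i$. In a fact giving $(0,1)$, raise that class to 1. By monotonicity, we obtain a selected fact giving $(1,1)$, a contradiction. By Lemma 20, $B$ does not count.

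Let $f(u_1,\dots,u_\ell)$ have a circuit of depth $d$ with arbitrary gates of fan-in at most $k$. Write $f_S$ for $f$ with all $u_i$, $i\notin S$, set to 0. We claim that there are a map $\iota$ and queries $C_S\in\mathsf{ACQ}[B]$ of arity $O((2k)^d)$ such that $C_S$ covers $\iota(u)$ iff $f_S(u)=1$.

Each gate, and also its negation, is a monotone function of its inputs and their negations. Thus the circuit unfolds into a monotone formula of depth $d$ and fan-in at most $2k$, with literals at the leaves. Reserve two head positions for each leaf. In $\iota(u)$, they hold the value of its literal at $u$ and at the all-zero input. One last position holds 1.

The query $C_S$ has one atom $r_g$ for each gate and places the output variable in the last position. At a leaf belonging to $u_i$, it uses the first reserved position if $i\in S$ and the second otherwise. This query is Berge-acyclic over $H$, so it translates to $B$. By monotonicity, it has the claimed property.

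(1) Let $f$ be the parity of $m=k^d$ bits. The arity is $O(m^{1+1/\log_2k})$. For large $k$, Lemma 10 and padding give the bound.

(2) Given $(A,\mathbf b)$, encrypt a uniform bit $\sigma$ as in [21]: choose a uniform row vector $\omega\in\{0,1\}^r$ and put
$$(a,a_0)=(\omega A,\ \omega\mathbf b+\sigma\lfloor q/2\rfloor).$$
If $\mathbf b=As+e$, then $|\omega e|<q/8$. Hence $\sigma=1$ iff $a_0-\langle a,s\rangle\bmod q$ lies in $[q/4,3q/4]$.

Let $s_{ij}$ be the binary digits of $s_i$. Modulo $q$, the number $a_0-\langle a,s\rangle$ is the sum of $a_0$ and of those numbers $(-2^ja_i\bmod q)$ for which $s_{ij}=1$. Thus decryption is a function $f_S$, where $f$ adds $O(\kappa\log\kappa)$ numbers less than $q$ and tests the residue. Only $S$ depends on $s$.

We compute $f$ by carry-save addition (*cf.* [20]). By counting the ones in each column, one layer of gates replaces $k$ numbers by $b$ numbers with the same sum. After $(1+o(1))\log\kappa/\log(k/b)$ layers, only $O(1)$ numbers of $O(\log\kappa)$ bits remain.

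Replace the weight $2^i$ of each remaining bit by $2^i\bmod q$, add, and compare the sum with the $O(\log\kappa)$ relevant translates of $[q/4,3q/4]$. Standard adders and comparators do this in depth $O(\log\log\kappa)$. Since $\log(2k)/\log(k/b)\to1$ as $b\to\infty$, we can choose $b$ so that the arity is at most $\kappa^{1+\eta}$ for large $\kappa$. The map $\iota$ is computable in polynomial time.

Suppose that a predictor runs in time $2^{O(n^{1-\eta})}$. Run it within this time limit, with $\varepsilon=1/20$, on encryptions labeled by their plaintexts. Then test its hypothesis on a fresh encryption. If $\mathbf b=As+e$, the test succeeds with probability at least $\frac23\cdot\frac{19}{20}>0.63$. If $(A,\mathbf b)$ is uniform, then by the leftover hash lemma $(\omega A,\omega\mathbf b)$ is within statistical distance $o(1)$ of uniform, even jointly with $(A,\mathbf b)$. The test then succeeds with probability at most $1/2+o(1)$. This distinguisher runs in time $2^{O(\kappa^{1-\eta^2})}$, contrary to Assumption 8. □

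## 7 Conclusion

We have classified all fixed databases by whether their acyclic conjunctive queries are exponentially hard to predict with statistical queries. Counting databases have cost $2^{\Omega(n)}$, and all others admit prediction in time $2^{O(n^{1-\delta})}$. The exponent $1-\delta$ cannot be replaced by one constant below 1. Over Hirata's database, the two behaviors separate $\beta$-acyclic from Berge-acyclic queries.

Several questions remain. Our $\delta$ is very small, and we do not know whether the optimal exponent of a database can be computed. Theorem 21 leaves open the $\gamma$-acyclic queries [12] over $B_0$. For unrestricted algorithms, Theorem 22 approaches the exponent 1 only along a sequence of databases. It is open whether a standard assumption gives a $2^{\Omega(n)}$ lower bound over a single one.
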